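# Murty's theorem over arbitrary convex cones: a necessary condition in every dimension and a curvature criterion in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Murty says that a nonnegative matrix has the $\mathbf Q$-property if and only if it has the $\mathbf R_0$-property. Malik and Mohan asked whether this remains true for matrices preserving the second-order cone. This paper asks over which proper cones $K\subseteq R^n$ it remains true for matrices with $M(K)\subseteq K^*$. With no regularity assumption on $K$, we show that it can hold only if the facets of $K^*$ are dense in the boundary of $K^*$. It therefore fails over every smooth cone of dimension at least three. When $K^*$ has finitely many facets, it holds exactly when $K$ is polyhedral. For $n=3$ we give a complete answer: the theorem holds if and only if the upper curvature of a base of $K^*$ is zero or infinite at every boundary point. As a consequence, it holds over some strictly convex cones in $R^3$, and over some nonpolyhedral self-dual cones in every dimension $n\ge3$.

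*AMS classification:* 90C33; 15B48; 52A20

*Keywords:* Proper cone; Facet; Upper curvature; $\mathbf R_0$-property; $\mathbf Q$-property

## 1. Introduction

Let $K\subseteq R^n$ be a proper cone, that is, a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. For an $n\times n$ real matrix $M$ and $q\in R^n$, the *linear complementarity problem* $\mathrm{LCP}(K,M,q)$ asks for $x\in K$ with $Mx+q\in K^*$ and $\langle x,Mx+q\rangle=0$. The matrix has the $\mathbf Q$-*property* if this problem is solvable for every $q$. It has the $\mathbf R_0$-*property* if zero is the only solution for $q=0$. We call $M$ *positive* if $M(K)\subseteq K^*$. Over $R^n_+$ the positive matrices are the nonnegative ones, and Murty [8] proved that for them the two properties coincide. We call $K$ a *Murty cone* if they coincide for all positive matrices over $K$.

Malik and Mohan [6] proved this equivalence for quadratic representations over the second-order cone $\Lambda^n_+$. Their proof uses the fact that the nontrivial faces of $\Lambda^n_+$ are rays. They left open whether $\Lambda^n_+$ is a Murty cone for $n\ge3$. Later work has treated other special positive maps: multiplicative maps on the semidefinite cone [2], quadratic representations of Euclidean Jordan algebras [3], automorphisms of $\Lambda^n_+$ [1], and rank-one maps on symmetric cones [9]. In the negative direction, Murthy, Parthasarathy and Ravindran [7] showed that nonnegativity cannot be weakened to copositivity, even over the orthant.

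Our aim is to find what Murty's theorem requires of the cone, when nothing is assumed about $K$ beyond its being proper. The main result, Theorem 2, says that *the facets of the dual of a Murty cone are dense in its boundary*. Whenever they are not dense, we construct a positive matrix of rank three that has the $\mathbf Q$-property and lacks the $\mathbf R_0$-property. Thus no smooth cone of dimension $n\ge3$ is a Murty cone, and a semialgebraic cone is one only if it is polyhedral. For a self-dual cone of dimension $n\geq 3$, the facial property used in [6] is by itself enough to make Murty's theorem fail.

These consequences might suggest that Murty cones are always polyhedral, but they are not. Theorem 3 characterizes all Murty cones in $R^3$ by a curvature condition. It yields strictly convex Murty cones, and nonpolyhedral self-dual ones. It also shows that, for $n=3$, density of the facets is the only restriction that Murty's theorem places on the arrangement of the faces of $K^*$. For $n\ge4$ we do not obtain a characterization of all Murty cones.

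The construction needs a boundary point of $K^*$ at which some curvature is finite and nonzero. Alexandrov's theorem does not supply one, since most convex surfaces, in the sense of Baire, are smooth and strictly convex [5] and have zero curvature almost everywhere [12]. We therefore work with upper curvature, and locate a suitable exceptional point by means of the maximal inequality.

Section 2 collects the preliminaries. Section 3 proves the necessary condition, and Section 4 treats dimension three and direct products.

## 2. Convex cones and their positive matrices

Fix $e\in\operatorname{int}K^*$ and let $C:=\{w\in K:\langle e,w\rangle=1\}$, a compact convex base of $K$. We regard each $a\in R^n$ as a function and write $a(w):=\langle a,w\rangle$. Thus $a\in K^*$ if and only if $a\ge0$ on $C$. Given $M$, we write
$$B(z,w):=\langle Mz,w\rangle .$$
Then $M$ is positive if and only if $B\ge0$ on $C\times C$. The next statement is immediate from the definitions.

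**Observation 1.** *Let $M$ be positive.*

(a) *$M$ lacks the $\mathbf R_0$-property if and only if $B(u,u)=0$ for some $u\in C$.*

(b) *For $q\notin K^*$, the solutions of $\mathrm{LCP}(K,M,q)$ are the vectors $z/s$, with $z\in C$ and $s>0$, such that $sq+Mz$ is nonnegative on $C$ and vanishes at $z$.*

By (a), a positive matrix with the $\mathbf R_0$-property is strictly copositive. It then has the $\mathbf Q$-property by Karamardian's theorem [4]. Only the implication from $\mathbf Q$ to $\mathbf R_0$ is therefore in question. The following proof is essentially Murty's.

**Proposition 1.** *Every polyhedral proper cone is a Murty cone.*

**Proof.** Let $M$ be positive and lack the $\mathbf R_0$-property. Expanding a zero of $B(z,z)$ in the vertices of $C$ gives a vertex $u$ with $B(u,u)=0$. Choose $q$ negative at $u$ and positive at the other vertices. If $z/s$ is a solution, then $sq+Mz$ is positive at those other vertices, so $z=u$. But $(sq+Mu)(u)=sq(u)<0$. □

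A *facet* of a proper cone in $R^n$ is a face of dimension $n-1$. If the facets are dense in the boundary, then the cone is the intersection of their supporting half-spaces. Indeed, the segments from an exterior point to the interior cross the boundary in a relatively open set, and this set meets a facet.

**Definition 1.** A pair $(\eta,\xi)$ of vectors in $R^n$ is a *quadratic tangent* of $K^*$ if
$$0<\limsup_{\sigma\to0}\frac{\operatorname{dist}(\eta+\sigma\xi,K^*)}{\sigma^2}<\infty .$$

With any pair $(\eta,\xi)$ we associate the function
$$g(\sigma):=\max_{w\in C}\,\bigl(2\sigma\xi(w)-\eta(w)\bigr).$$

**Observation 2.** *The pair $(\eta,\xi)$ is a quadratic tangent if and only if $\xi^2\le c\,\eta$ on $C$ for some $c>0$ and $\limsup_{\sigma\to0}g(\sigma)/\sigma^2>0$. In that case $\eta$ has a zero in $C$, and $\xi,\eta$ are linearly independent.*

**Proof.** We have $\operatorname{dist}(a,K^*)=\max\{-a(x):x\in K,\ \|x\|\le1\}$. Hence $\operatorname{dist}(\eta-2\sigma\xi,K^*)$ lies between two constant multiples of $\max\{g(\sigma),0\}$. Since $g$ is Lipschitz, the upper limit in Definition 1 is finite if and only if $g(\sigma)\le c\sigma^2$ for some $c>0$ and all $\sigma$. Maximizing $2\sigma\xi(w)-c\sigma^2$ over $\sigma$ shows that this is the same as $\xi^2\le c\eta$ on $C$. Finally, if $\eta$ were positive on $C$, or if $\xi$ were a multiple of $\eta$, then $g\le0$ near zero. □

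We shall use three classical facts.

- *Alexandrov's theorem* [11]: a convex function on $R^n$ has a second-order Taylor expansion at almost every point.
- *The maximal inequality* [10, Theorem 7.4]: for a finite positive measure $\mu$ on $R$, the set of $t$ with $\sup_{r>0}\mu(t-r,t+r)/(2r)>\lambda$ has Lebesgue measure at most $3\mu(R)/\lambda$.
- *Minkowski's theorem in the plane* [11]: let $\nu_i$ be distinct unit vectors spanning $R^2$, and let $l_i>0$ be summable with $\sum l_i\nu_i=0$. Then some convex body of perimeter $\sum l_i$ has, for each $i$, an edge of length $l_i$ with outer normal $\nu_i$.

## 3. Positive matrices with the Q-property and without the R₀-property

**Lemma 1.** *Let $\Omega\subseteq R^2$ be the closed region bounded by a simple polygon, and let $F=(F_1,F_2):\Omega\to R^2$ be continuous. Let $I_1,\dots,I_m$ be disjoint closed arcs of $\operatorname{bd}\Omega$, all oriented clockwise. Suppose that*

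(i) *on these arcs, $F_2=0$ implies $F_1>0$;*

(ii) *on the closure of the rest of $\operatorname{bd}\Omega$, $F_2=0$ implies $F_1<0$;*

(iii) *$F_2<0$ at the initial point of each arc, and $F_2>0$ at the terminal point of $I_1$.*

*Then $F$ has a zero in $\Omega$.*

**Proof.** Take the argument of $F$ in $(-\pi,\pi)$ on the arcs $I_i$, and in $(0,2\pi)$ on the rest of the boundary. At an endpoint of an arc we have $F_2\ne0$. The two branches agree there if $F_2>0$ and differ by $2\pi$ if $F_2<0$. So the clockwise circuit of $\operatorname{bd}\Omega$ increases the argument by $2\pi$ times the number of arcs at whose terminal point $F_2>0$. The winding number is therefore nonzero. □

**Theorem 1.** *Let $(\eta,\xi)$ be a quadratic tangent of $K^*$. Suppose that, for arbitrarily small $h>0$,*
$$\operatorname{diam}\{w\in C:\eta(w)\le h\}\le h^{1/3}. \tag{1}$$
*Then some positive matrix of rank three has the $\mathbf Q$-property and lacks the $\mathbf R_0$-property.*

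**Proof.** By Observation 2 and (1), $\eta$ has exactly one zero $u$ in $C$. After rescaling $\xi$ we may assume that $\xi^2\le\eta$ on $C$. Put
$$\gamma_\pm:=\limsup_{\sigma\to0\pm}g(\sigma)/\sigma^2 .$$
After changing the sign of $\xi$ if necessary, $\gamma_+>0$. Choose $k\ge2$ such that $k\gamma_+>2$, and such that also $k\gamma_->2$ if $\gamma_->0$. Define
$$M:=\eta e^{\mathrm T}-2k\,\xi\xi^{\mathrm T}+\beta\, e\eta^{\mathrm T},\qquad \beta:=12k^2. \tag{2}$$
The vectors $e,\xi,\eta$ are linearly independent, so $M$ has rank three. For $z,w\in C$,
$$B(z,w)=\eta(w)-2k\xi(z)\xi(w)+\beta\eta(z)\ \ge\ (\xi(w)-k\xi(z))^2+11k^2\eta(z).$$
Thus $M$ is positive, and $B(w,w)=0$ exactly when $w=u$. In particular $M$ lacks the $\mathbf R_0$-property. Suppose that $\mathrm{LCP}(K,M,q)$ has no solution for some $q$. Then $q\notin K^*$, and we shall reach a contradiction.

*Step 1: Reduction to the plane.* For $s\ge0$ and $\sigma\in R$, let $\psi(s,\sigma)$ be the minimum of $sq+\eta-2\sigma\xi$ over $C$. Let $W(s,\sigma)$ be the set of minimizers. Define
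$$F_1(s,\sigma,w):=sq(w)+(1+\beta)\eta(w)-2\sigma\xi(w),\qquad F_2(s,\sigma,w):=\sigma-k\xi(w).$$
For $w\in W(s,\sigma)$ we have $F_1=\psi(s,\sigma)+\beta\eta(w)$.

Call $(s,\sigma,w)$ *balanced* if $w\in W(s,\sigma)$ and $F_2=0$. For such a triple,
$$sq+Mw=sq+\eta-2\sigma\xi+\beta\eta(w)e .$$
This function attains its minimum over $C$ at $w$, with value $F_1=sq(w)+B(w,w)$. By Observation 1(b),
$$\text{no balanced triple has } s>0 \text{ and } F_1=0. \tag{3}$$

It suffices to find a region $\Omega\subseteq[0,\infty)\times R$ and arcs $I_i$ with two properties. Conditions (i)–(iii) of Lemma 1 should hold for every choice of $w\in W(s,\sigma)$. All points of $\Omega$ with $s=0$ should lie on the arcs.

To see this, let $w_\epsilon(s,\sigma)$ be the unique minimizer over $C$ of $sq+\eta-2\sigma\xi+\epsilon\|\cdot\|^2$. It is continuous in $(s,\sigma)$. If $\epsilon\to0$ and $(s_\epsilon,\sigma_\epsilon)\to(s,\sigma)$, then every limit point of $w_\epsilon(s_\epsilon,\sigma_\epsilon)$ lies in $W(s,\sigma)$. By compactness, the continuous map $F(s,\sigma,w_\epsilon(s,\sigma))$ satisfies (i)–(iii) for small $\epsilon$, and so has a zero in $\Omega$. Letting $\epsilon\to0$ gives a balanced triple with $F_1=0$. It has $s>0$ by (i), contrary to (3).

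Fix $L>k\max_C|\xi|$. Then $F_2>0$ when $\sigma=L$, and $F_2<0$ when $\sigma=-L$. Since $\min_Cq<0$, we can fix $S>0$ such that $F_1<0$ whenever $s=S$, $|\sigma|\le L$ and $w\in W(S,\sigma)$.

*Step 2: The case $q(u)\ge0$.* We claim that for some $s_0\in(0,S)$, all balanced triples with $s=s_0$ have $F_1>0$. We can then take $\Omega=[s_0,S]\times[-L,L]$ with the single arc $\{s_0\}\times[-L,L]$.

Suppose the claim is false. By (3), each $s\in(0,S)$ then occurs in a balanced triple $(s,\sigma,w)$ with $F_1<0$. Put $y:=\eta(w)$ and $P:=-\psi(s,\sigma)$, so that
$$P>12k^2y\ge0,\qquad \sigma^2\le k^2y,\qquad 2\sigma\xi(w)\le2ky .$$
Consider the nondecreasing function
$$\nu(s):=\max_{v\in C}\bigl(-q(v)-\eta(v)/s\bigr).$$
Since $-sq(w)=P+y-2\sigma\xi(w)\ge P-2ky$ and $2k+4\le2k^2$, we have
$$s\,\nu(s/4)\ge-sq(w)-4y\ge\tfrac56P>0 .$$
For any $v\in C$ we have $-sq(v)-\eta(v)+2\sigma\xi(v)\le P$ and $|2\sigma\xi(v)|\le\sigma^2+\eta(v)$. Hence
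$$s\,\nu(s/2)\le P+\sigma^2\le\tfrac{13}{12}P .$$
It follows that $\nu(s/4)\ge\frac34\nu(s/2)>0$ for all $s\in(0,S)$. Iteration and monotonicity give $c>0$ such that, for small $s$,
$$\nu(s)\ge c\,s^{\theta},\qquad \theta:=\log_2(4/3)<\tfrac12. \tag{4}$$

On the other hand, let $h$ satisfy (1). By convexity, every $v\in C$ satisfies
$$\|v-u\|\le h^{1/3}\max\{1,\eta(v)/h\}\le h^{1/3}+h^{-2/3}\eta(v).$$
As $q(u)\ge0$, we have $-q(v)\le\|q\|\,\|v-u\|$. For $s=h^{2/3}/\|q\|$ this gives
$$\nu(s)\le\|q\|h^{1/3}=\|q\|^{3/2}s^{1/2}.$$
Since $h$ can be arbitrarily small, this contradicts (4) and proves the claim.

*Step 3: The case $q(u)<0$.* Put $\delta:=-q(u)$. As $(s,\sigma)\to(0,0)$, the sets $W(s,\sigma)$ shrink to $u$. Choose $s_0\in(0,S)$ and $\sigma_0\in(0,L)$ such that
$$\beta|q(w)-q(u)|\le\delta/2\quad\text{for } w\in W(s,\sigma),\ 0\le s\le s_0,\ |\sigma|\le\sigma_0 .$$
Call a balanced triple in this range *bad* if $F_1\ge0$. For a bad triple, comparison of $w$ with $u$ gives $\psi(s,\sigma)\le-s\delta$ and
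$$\eta(w)\le2\sigma^2/k+s|q(w)-q(u)|. \tag{5}$$
Therefore $0\le F_1\le-s\delta/2+2\beta\sigma^2/k$, that is,
$$s\le\frac{4\beta}{k\delta}\,\sigma^2. \tag{6}$$

Consider a sequence of bad triples with $0\ne\sigma\to0$, and choose $v\in W(0,\sigma)$. By (6), $s=O(\sigma^2)$, and both $v$ and $w$ tend to $u$. Comparison of $w$ with $v$ gives
$$sq(w)+\eta(w)-2\sigma^2/k\le sq(v)-g(\sigma).$$
Also $g(2\sigma)\ge4\sigma^2/k-\eta(w)$. Together with (5), these inequalities yield
$$g(\sigma)\le(2/k+o(1))\,\sigma^2\qquad\text{and}\qquad g(2\sigma)\ge(2/k-o(1))\,\sigma^2. \tag{7}$$

The first inequality in (7) fails along a positive sequence realizing $\gamma_+$. Hence there is an arbitrarily small $\sigma^+>0$ that occurs in no bad triple and satisfies $g(\sigma^+)>2(\sigma^+)^2/k$. Likewise there is $\sigma^-<0$, arbitrarily close to zero, that occurs in no bad triple. Here we use the first inequality in (7) if $\gamma_->0$, and the second if $\gamma_-=0$.

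Take $\sigma^\pm$ in $(-\sigma_0,\sigma_0)$, and so close to zero that (6) excludes bad triples with $s=s_0$ and $\sigma^-\le\sigma\le\sigma^+$. Set
$$\Omega:=\bigl([0,S]\times[-L,L]\bigr)\setminus\bigl([0,s_0)\times(\sigma^-,\sigma^+)\bigr),$$
$$I_1:=\{0\}\times[\sigma^+,L],\qquad I_2:=\{0\}\times[-L,\sigma^-].$$
A balanced triple over $I_1\cup I_2$ has $\xi(w)\ne0$, so $F_1=B(w,w)>0$. This is (i). Condition (ii) follows from the choice of $L$ and $S$, and from the absence of bad triples on the three sides of the removed rectangle.

For (iii), let $w\in W(0,\sigma^+)$. Then
$$2\sigma^+\xi(w)\ge g(\sigma^+)>2(\sigma^+)^2/k,$$
so $F_2<0$ at the initial point of $I_1$. The signs at $(0,\pm L)$ were noted in Step 1. This completes the proof. □

**Example 1.** Let $K=\Lambda^n_+=\{(x_0,\bar x):\|\bar x\|\le x_0\}$ with $n\ge3$. Take
$$e=(1,0,\dots,0),\qquad \eta=(1,-1,0,\dots,0),\qquad \xi=(0,0,1/\sqrt2,0,\dots,0).$$
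Then $g(\sigma)=\sqrt{1+2\sigma^2}-1$, so $\gamma_\pm=1$, and we may take $k=3$. The matrix (2) is
$$\begin{pmatrix}109&-108&0\\-1&0&0\\0&0&-3\end{pmatrix},$$
bordered by zeros if $n>3$. It answers the question in [6] in the negative.

To apply Theorem 1 to an arbitrary cone, we must produce a quadratic tangent. The next lemma does this even when the second derivative vanishes almost everywhere.

**Lemma 2.** *Let $\phi$ be strictly convex on an open interval $I$. Let $G_1,G_2,\dots$ be open subsets of $I$ of full measure. Put*
$$\Delta(t,r):=\frac{\phi(t+r)+\phi(t-r)-2\phi(t)}{r^2}.$$
*Then some $t\in\bigcap_jG_j$ satisfies $0<\limsup_{r\downarrow0}\Delta(t,r)<\infty$.*

**Proof.** Let $\mu$ be the second derivative of $\phi$ in the sense of distributions. It is a positive measure that gives positive mass to every open subinterval, and
$$r^2\Delta(t,r)=\int\max\{r-|x-t|,0\}\,d\mu(x). \tag{8}$$
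Consequently
$$r^2\Delta(t,r)\le r'^2\Delta(t',r')\quad\text{if } r'\ge r+|t-t'|. \tag{9}$$

For almost every $t$, as $r\downarrow0$, $\Delta(t,r)$ tends to the finite density of the absolutely continuous part of $\mu$. If this density is positive on a set of positive measure, we are done. So assume that $\mu$ is singular. Then
$$E:=\Bigl\{t\in\bigcap_jG_j:\lim_{r\downarrow0}\Delta(t,r)=0\Bigr\}$$
has full measure. Moreover, $\Delta$ is unbounded on $J\times(0,\rho)$ for every open subinterval $J$ and every $\rho>0$. Otherwise $\mu$ would be absolutely continuous on $J$, since $\Delta(\cdot,r)\to\mu$ as distributions.

Call $(t_0,R)$ *admissible* if $t_0\in E$, $[t_0-3R,t_0+3R]\subseteq I$, and $\Delta(t_0,r)<1$ for $0<r\le2R$. Each point of $E$ is admissible with all small $R$.

*Claim.* If $(t_0,R)$ is admissible, then arbitrarily close to $t_0$ there are points $t\in E$ with
$$\tfrac14\le\sup_{0<r\le R}\Delta(t,r)\le54 .$$

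Take any $\rho\in(0,R/2)$. By continuity, $\Delta(t,r)<1$ for $\rho\le r\le2R$ and all $t$ in some neighbourhood of $t_0$ contained in $(t_0-\rho,t_0+\rho)$. This neighbourhood contains a point $t^*$ with $\Delta(t^*,r)\ge1$ for some $r<\rho$. Let $r^*<\rho$ be the largest such $r$. Then
$$\Delta(t^*,r^*)=1,\qquad \Delta(t^*,r)\le1\quad(r^*\le r\le2R).$$
For $|t-t^*|\le r^*$, inequality (9) gives
$$\Delta(t,2r^*)\ge\tfrac14,\qquad \Delta(t,r)\le4\Delta(t^*,2r)\le4\quad(r^*\le r\le R).$$

It remains to control the radii $r\le r^*$. Let $\mu'$ be the restriction of $\mu$ to $[t^*-2r^*,t^*+2r^*]$. Formula (8) at $(t^*,3r^*)$ shows that $\mu'$ has mass at most $9r^*$. For $|t-t^*|\le r^*$ and $r\le r^*$, formula (8) also gives
$$\Delta(t,r)\le\mu'(t-r,t+r)/r .$$
By the maximal inequality with $\lambda=27$, the right side is at most $54$ for all $r$, except for $t$ in a set of measure at most $r^*$. The interval $[t^*-r^*,t^*+r^*]$ has length $2r^*$, so it contains a point of $E$ outside this set. That point is within $2\rho$ of $t_0$, which proves the claim.

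Start with an admissible pair $(t_1,R_1)$ and a compact interval $J_1$ having $t_1$ in its interior. Given $(t_j,R_j)$ and $J_j$, use the claim to choose $t_{j+1}\in E\cap\operatorname{int}J_j$. Take $R_{j+1}<R_j/2$ so small that $(t_{j+1},R_{j+1})$ is admissible and
$$\tfrac15<\max_{R_{j+1}\le r\le R_j}\Delta(t,r)<55 \tag{10}$$
at $t=t_{j+1}$. By continuity, (10) holds throughout a compact interval $J_{j+1}\subseteq J_j\cap G_j$ having $t_{j+1}$ in its interior. Any $t\in\bigcap_jJ_j$ lies in every $G_j$ and satisfies $\frac15\le\limsup_{r\downarrow0}\Delta(t,r)\le55$. □

**Theorem 2.** *Let $K\subseteq R^n$ be a proper cone. If the union of the facets of $K^*$ is not dense in $\operatorname{bd}K^*$, then some positive matrix of rank three has the $\mathbf Q$-property and lacks the $\mathbf R_0$-property. In particular, the facets of the dual of a Murty cone are dense in its boundary.*

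**Proof.** Let $H(a):=\max_{w\in C}a(w)$ and $\eta_a:=H(a)e-a$. The map $a\mapsto\eta_a$ is continuous from $R^n$ onto $\operatorname{bd}K^*$. Hence there is an open ball $U$ such that $\eta_a$ lies on no facet for $a\in U$.

The function $H$ is not affine on any nonempty open set $V\subseteq U$. For otherwise its gradient on $V$ would be a point $u\in C$, with $H(a)=a(u)$ on $V$. The vectors $\eta_a=a(u)e-a$, $a\in V$, would then fill a relatively open subset of $u^\perp$. So they would lie on the facet $K^*\cap u^\perp$.

*Choice of a line.* For $a\in U$, let $Z_a$ be the set of $b$ such that $H$ is affine on $[a-\epsilon b,a+\epsilon b]$ for some $\epsilon>0$. Subtract from $H$ an affine function supporting it at $a$. The difference is nonnegative and has a convex zero set. Also $b\in Z_a$ exactly when this zero set contains $a\pm\epsilon b$ for some $\epsilon>0$. Thus $Z_a$ is a subspace, and it is proper because $H$ is not affine near $a$.

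The $F_\sigma$ set $\{(a,b):a\in U,\ b\in Z_a\}$ is therefore null. The maps $(a,b)\mapsto(a+tb,b)$ preserve measure. So, for almost all $(a,b)$, we have $b\notin Z_{a+tb}$ for every rational $t$ with $a+tb\in U$. For such a pair,
$$\phi(t):=H(a+tb)\quad\text{is strictly convex on}\quad I:=\{t:a+tb\in U\}.$$
By the theorems of Alexandrov and Fubini, we can choose this pair with $a\in U$ and with $H$ having a second-order expansion at $a+tb$ for almost every $t\in I$.

*The diameter condition.* Let $G_j$ be the set of $t\in I$ such that, for some $h\in(0,1/j)$,
$$\operatorname{diam}\{w\in C:\eta_{a+tb}(w)\le h\}<h^{1/3}.$$
It is open by compactness of $C$. We show that it has full measure.

Suppose that $H$ has a second-order expansion at $a'$, with gradient $u$. Let $w\in C$ satisfy $\eta_{a'}(w)\le h$. For some constant $c$ and all small $v$,
$$H(a')-h+\langle v,w\rangle\le H(a'+v)\le H(a')+\langle v,u\rangle+c\|v\|^2 .$$
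Taking $v$ of length $\sqrt h$ in the direction of $w-u$ gives $\|w-u\|\le(1+c)\sqrt h$ for small $h$. Thus $G_j$ contains almost every $t\in I$.

*Conclusion.* Take $t$ as in Lemma 2, and put $\eta:=\eta_{a+tb}$. Then (1) holds for arbitrarily small $h$. Let $u$ be the zero of $\eta$ in $C$, and put $\xi:=b(u)e-b$. We have
$$m(\sigma):=\max_C(-\eta-\sigma\xi)=\phi(t+\sigma)-\phi(t)-\sigma b(u)\ge0 ,$$
and $m(r)+m(-r)=r^2\Delta(t,r)$. As in Observation 2, $m(\sigma)$ is comparable to $\operatorname{dist}(\eta+\sigma\xi,K^*)$. Hence $(\eta,\xi)$ is a quadratic tangent, and Theorem 1 applies. □

A proper cone is *smooth* if it has a unique supporting hyperplane at each nonzero boundary point. It is *strictly convex* if its nontrivial faces are rays.

**Corollary 1.** *Let $K\subseteq R^n$ be a proper cone.*

(a) *If $K^*$ has finitely many facets, then $K$ is a Murty cone if and only if it is polyhedral. This applies to every semialgebraic $K$.*

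(b) *If $n\ge3$ and $K$ is smooth, or is self-dual and strictly convex, then $K$ is not a Murty cone.*

**Proof.** If finitely many facets are dense in $\operatorname{bd}K^*$, then $K^*$ is polyhedral, and so is $K$. Hence the first assertion of (a) follows from Theorem 2 and Proposition 1.

If $K$ is semialgebraic, then so is $K^*$, and some nonzero polynomial vanishes on $\operatorname{bd}K^*$. The linear form defining a facet divides this polynomial. So there are only finitely many facets.

In both cases of (b), $K^*$ has no facets at all. □

## 4. Murty cones of dimension three

Let $D$ be a planar convex body and $a\in\operatorname{bd}D$. Let $\xi$ be a unit vector along a supporting line at $a$. The *upper curvature* of $D$ at $a$ is
$$\kappa(a):=\limsup_{\sigma\to0}\frac{2\operatorname{dist}(a+\sigma\xi,D)}{\sigma^2}.$$
It is zero inside an edge and infinite at a corner. For a $C^2$ boundary it is the usual curvature.

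**Theorem 3.** *Let $K\subseteq R^3$ be a proper cone, and let $D$ be a compact base of $K^*$. The following statements are equivalent:*

(i) *$K$ is a Murty cone.*

(ii) *$K^*$ has no quadratic tangent.*

(iii) *$\kappa(a)\in\{0,\infty\}$ for every $a\in\operatorname{bd}D$.*

**Proof.** (ii) ⇔ (iii). Rescaling $\eta$, or adding a multiple of $\eta$ to $\xi$, preserves quadratic tangents. So we may take $\eta\in D$ and $\xi$ parallel to the plane of $D$. For points of this plane near $D$, the distances to $D$ and to $K^*$ are comparable. The upper limit in Definition 1 can be finite and nonzero only if $\eta\in\operatorname{bd}D$ and $\xi$ lies along a supporting line at $\eta$. The equivalence follows.

(i) ⇒ (ii). Let $(\eta,\xi)$ be a quadratic tangent, and let $u\in C$ be a zero of $\eta$. By Observation 2, $\xi$ and $\eta$ are affine coordinates on the plane of $C$ with origin $u$, and $\xi^2\le c\eta$ on $C$. The diameter in (1) is therefore $O(\sqrt h)$. By Theorem 1, $K$ is not a Murty cone.

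(ii) ⇒ (i). Let $M$ be positive with the $\mathbf Q$-property, and suppose that $B(u,u)=0$ for some $u\in C$. We construct a quadratic tangent. Put $\alpha:=Mu$ and $\eta:=M^{\mathrm T}u$. Both lie in $K^*$ and vanish at $u$. Writing $\bar z:=z-u$, we have
$$B(z,w)=\eta(z)+\alpha(w)+B(\bar z,\bar w)\qquad(z,w\in C). \tag{11}$$

Let $p$ be any vector with $p(u)=1$, and let $z/s$ solve $\mathrm{LCP}(K,M,-p)$. Evaluating $Mz-sp$ at $u$ and at $z$ gives $\eta(z)\ge s$ and $B(z,z)=sp(z)$. Thus for every such $p$ there is $z\in C$ with
$$\eta(z)>0,\qquad p(z)\ge0,\qquad B(z,z)\le p(z)\eta(z). \tag{12}$$
In particular $\eta\ne0$, and $u$ is a boundary point of $C$.

We first find a unit vector $v$ in the tangent cone of $C$ at $u$ such that $\alpha(v)=\eta(v)=0$. If $C$ has only one supporting line at $u$, take $v$ along that line. Otherwise $u$ is a corner, and there is $\ell$ with $\ell(u)=0$ and $\ell(z)\ge\|\bar z\|$ on $C$. Apply (12) with $p=e-N\ell$ for $N=1,2,\dots$. By (11), we obtain points $z$ with $0<\|\bar z\|\le1/N$ and
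$$\alpha(z)+N\|\bar z\|\,\eta(z)\le\|M\|\,\|\bar z\|^2 .$$
Any limit point $v$ of $\bar z/\|\bar z\|$ has the required property.

Since $\alpha$ and $\eta$ both annihilate $u$ and $v$, we have $\alpha=\lambda\eta$ with $\lambda\ge0$. Choose $\xi$ with $\xi(u)=0$ and $\xi(v)=1$. In the coordinates $\xi,\eta$, identity (11) becomes
$$B(z,w)=\eta(z)\bigl(1+m_1(w)\bigr)+\bigl(\lambda+m_2(z)\bigr)\eta(w)+d\,\xi(z)\xi(w), \tag{13}$$
where $d\in R$ and $m_1,m_2$ are linear functions vanishing at $u$.

Now apply (12) with $p=e+m_1+m_2-N\eta$. This gives points $z_N\in C$ with
$$0<\eta(z_N)=O(1/N),\qquad \lambda\eta(z_N)+d\,\xi(z_N)^2\le-N\eta(z_N)^2<0. \tag{14}$$
Hence $d<0$. Since $B(z,z)\ge0$ on $C$, formula (13) then gives $\xi^2\le c\eta$ on $C$ for some $c>0$.

We also have $\lambda>0$. Suppose instead that $\lambda=0$. Divide (13) by $\|\bar z\|$, and let $z\to u$ within $C$ with $\bar z/\|\bar z\|\to v$. We get $m_2(v)\eta(w)+d\,\xi(w)\ge0$ on $C$. Doing the same with $w$ gives $d\ge0$, a contradiction.

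Finally put $\sigma_N:=\eta(z_N)/\xi(z_N)$, which is nonzero. By (14),
$$\sigma_N^2\le\frac{|d|}{\lambda}\,\eta(z_N)\to0,\qquad g(\sigma_N)\ge\eta(z_N)\ge\frac{\lambda}{|d|}\,\sigma_N^2 .$$
By Observation 2, $(\eta,\xi)$ is a quadratic tangent. □

The next result shows that, for $n=3$, Theorem 2 says all that can be said in terms of the arrangement of the faces of $K^*$.

**Theorem 4.** (a) *Let $K_0\subseteq R^3$ be a proper cone such that the facets of $K_0^*$ are dense in its boundary. Then there are a Murty cone $K\subseteq R^3$ and a homeomorphism of $\operatorname{bd}K_0^*$ onto $\operatorname{bd}K^*$ that carries faces onto faces.*

(b) *There is a strictly convex Murty cone in $R^3$.*

**Proof.** Let $\nu_1,\nu_2,\dots$ be an infinite sequence of distinct unit vectors in $R^2$, not contained in a closed half-circle. Let $\delta_j$ be the least angle between two of $\nu_1,\dots,\nu_j$, so that $\delta_j\to0$. For some $j_0$, the vectors $\nu_1,\dots,\nu_{j_0}$ positively span the plane.

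Choose $l_i>0$ for $i>j_0$ so that $\sum_{i>j}l_i\le\delta_j^2$ for all $j\ge j_0$. Then choose $l_1,\dots,l_{j_0}>0$ so that $\sum l_i\nu_i=0$. Let $D$ be the body given by Minkowski's theorem. Its edges account for the whole perimeter, so they are dense in $\operatorname{bd}D$.

We claim that $\kappa(a)=\infty$ unless $a$ lies inside an edge. Suppose that $a$ does not lie inside an edge and that $\kappa(a)<\infty$. Near $a$, the boundary is the graph of a convex function with $0\le f(\sigma)\le c\sigma^2$. Its subgradients at $\sigma$ have absolute value at most $4c|\sigma|$. Hence any outer normal at a nearby boundary point $b$ makes an angle $O(\|b-a\|)$ with the normal at $a$.

For each large $j$, the point $a$ lies on a closed arc, possibly a single point, that joins two consecutive members of the first $j$ edges. This arc has length at most $\delta_j^2$. The normals of the two edges differ by an angle of at least $\delta_j$. Thus $\delta_j=O(\delta_j^2)$, which is impossible. This proves the claim. By Theorem 3, the cone $K$ whose dual has base $D$ is a Murty cone.

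For (a), we may assume that $K_0$ is not polyhedral, by Proposition 1. Let the $\nu_i$ be the edge normals of a base $D_0$ of $K_0^*$. They are not contained in a closed half-circle, because the edge half-planes have the bounded intersection $D_0$. Map the inside of each edge of $D_0$ affinely onto the inside of the corresponding edge of $D$, preserving orientation. This is a bijection between dense subsets of the two boundaries, and it preserves cyclic order. It therefore extends to a homeomorphism of the boundaries, which we extend by homogeneity to the cones.

For (b), take the $\nu_i$ dense in the unit circle. Then $D$ has no corner, so $K^*$ is smooth and $K$ is strictly convex. □

Having dense facets is not sufficient, even for a self-dual cone. The following cones are polygonal analogues of the power cones.

**Example 2.** Let $\lambda,\mu>1$. Define $A,A'>0$ by $A+A'=1$ and $A\lambda+A'/\mu=1$. Let $K_{\lambda,\mu}\subseteq R^3$ be the closed convex cone generated by the vectors
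$$v_j^\pm:=\bigl(\sqrt A\,\lambda^j,\ \sqrt{A'}\,\mu^{-j},\ \pm1\bigr),\qquad j\text{ an integer}.$$
We show that $K_{\lambda,\mu}$ is self-dual, and that it is a Murty cone if and only if $\lambda\ne\mu$.

The inner product
$$\langle v_i^+,v_j^-\rangle=A\lambda^{i+j}+A'\mu^{-(i+j)}-1$$
is a convex function of $i+j$ that vanishes at $0$ and $1$. It is therefore nonnegative at all integers. Generators with the same sign have positive inner product. Hence $K_{\lambda,\mu}\subseteq K_{\lambda,\mu}^*$.

The generators lie in order on the boundary of a convex cone of the form
$$\{(x,y,z):x,y\ge0,\ x^\theta y^{1-\theta}\ge c|z|\},$$
and their rays accumulate only at the positive $x$- and $y$-axes. So the boundary of $K_{\lambda,\mu}$ consists of these two half-axes and the facets spanned by $v_j^\pm,v_{j+1}^\pm$. Such a facet has inner normal $v_{-j}^\mp$. Since the facets are dense, every point outside the cone has negative inner product with some generator. This proves self-duality.

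Use the base $x+y=1$, and put $\tau:=\log\mu/\log\lambda$. Away from the two axes, the upper curvature is zero or infinite. Near the $x$-axis, the boundary is a graph on which $y$ lies between two constant multiples of $|z|^{1+\tau}$. Near the $y$-axis, $x$ lies between two constant multiples of $|z|^{1+1/\tau}$. A finite nonzero upper curvature thus occurs exactly when $\tau=1$, and Theorem 3 gives the assertion.

All the cones $K_{\lambda,\mu}$ have the same arrangement of faces. Hence the faces alone do not decide whether a self-dual cone is a Murty cone.

Direct products carry these examples to higher dimensions.

**Proposition 2.** *If $K_1$ and $K_2$ are Murty cones, then so is $K_1\times K_2$. Consequently there is a nonpolyhedral self-dual Murty cone in every dimension $n\ge3$.*

**Proof.** Let $M=(M_{ij})$ be positive over $K_1\times K_2$ and have the $\mathbf Q$-property. Then $M_{ij}(K_j)\subseteq K_i^*$ for all $i,j$. Given $q_1$, take $q_2\in\operatorname{int}K_2^*$ and a solution $(x_1,x_2)$ for $q=(q_1,q_2)$. The second component of $Mx+q$ lies in $\operatorname{int}K_2^*$, so $x_2=0$. Thus $x_1$ solves $\mathrm{LCP}(K_1,M_{11},q_1)$.

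Hence $M_{11}$ has the $\mathbf Q$-property, and therefore the $\mathbf R_0$-property. The same holds for $M_{22}$. For nonzero $x\in K_1\times K_2$ it follows that
$$\langle Mx,x\rangle\ge\langle M_{11}x_1,x_1\rangle+\langle M_{22}x_2,x_2\rangle>0 .$$
For the last assertion, take $K_{2,4}\times R^{n-3}_+$. □

## An open problem

For $n\ge4$, Theorem 2 and Corollary 1 leave undecided the cones whose duals have infinitely many facets with dense union. Our proof that (ii) implies (i) in Theorem 3 uses the dimension, in order to conclude that $Mu$ and $M^{\mathrm T}u$ are proportional. We do not know a criterion valid for all proper cones when $n\ge4$. In particular, we do not know whether a strictly convex Murty cone exists in any such dimension.
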